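# A Rényi-entropy Holevo bound and a strong converse for quantum state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the Holevo bound from a bound on the second moment of the estimation error to a sharp bound on its concentration. For finite-dimensional models of constant rank, we determine the smallest Rényi entropy, of any order $q\in[1,\infty]$, of the limiting distribution of a locally asymptotically covariant estimator, blurred by arbitrary Gaussian noise. The minimum is given by a determinant problem over Holevo's constraint set, and a single estimator attains it at all parameter values. The model need not be D-invariant, and it may have degenerate spectrum and nuisance parameters. The Holevo bound is recovered in the limit of strong noise. We deduce a strong converse: the probability of beating the Holevo bound by a constant factor is exponentially small in the effective number of parameters. We also determine the optimal exponent, up to a square-root correction with universal constants.

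## 1. Introduction

The basic task of quantum estimation is to infer the parameters of a state from $n$ copies. The error of a good estimator has order $n^{-1/2}$, and one wants to know how concentrated the rescaled error can be. The standard answer concerns the mean square error (MSE) with a weight matrix $W$, which is at least the Holevo bound $\mathcal C_{\rm H}$ [1].

The attainability of this bound was established in increasing generality in [2,3,4]. Yang, Chiribella and Hayashi [5] proved that it holds for the limiting distribution of every *locally asymptotically covariant* estimator, and attained it globally for full-rank models with non-degenerate spectrum. Fujiwara and Yamagata [6] later derived the MSE bound for regular and minimax estimators from a representation theorem that also covers non-i.i.d. models. New measurements attaining it were given by Tsang [7] and Zhou [8].

A second moment says little about a single run. It leaves room for an estimator that beats $\mathcal C_{\rm H}$ in most runs and pays with rare large errors. In classical statistics, Hájek's convolution theorem [9] excludes this, but that theorem fails for quantum models (Section 2). The tail bound of [5] addresses the question when the model is D-invariant, the state is non-degenerate, and $W$ satisfies a commutation condition.

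Here we treat arbitrary models of constant rank and arbitrary $W$. Let $\mathcal V$ be the set of matrices over which $\mathcal C_{\rm H}=\min_{V\in\mathcal V}\operatorname{tr}WV$ is computed. Our main result is that every limiting distribution $\wp$ obeys
$$H_q(\wp*N[0,\Sigma])\ \ge\ \min_{V\in\mathcal V}H_q(N[0,V+\Sigma])\qquad(1\le q\le\infty,\ \Sigma\ge0),$$
where $H_q$ is the Rényi entropy, and that the bound is attained globally. It implies the MSE bound of [5] for our models. It also implies the strong converse
$$\wp\{x^TWx\le s\,\mathcal C_{\rm H}\}\le(se^{1-s})^{\kappa/2}\qquad(0<s<1),$$
where $\kappa$ is an effective number of parameters. For the Bures weight, $\kappa$ is at least half the number of parameters in every model.

The closest results outside estimation theory are Gaussian-optimizer theorems. They include Lieb's solution of Wehrl's conjecture [10], the log-Sobolev arguments of Carlen [11] and Holevo [12], and the theorem of Gao and Adesso [13] on the minimum output Rényi entropy of Gaussian channels. These optimize over the input state of a fixed channel. Our problem is of that kind for D-invariant models, whose covariant measurements are generated by a seed state. For general models, covariance holds only along a subspace of phase space, and one has to optimize over measurements. A related optimization, the accessible information of Gaussian ensembles, was solved under a threshold condition in [14].

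The Shannon case $q=1$ is essentially a combination of Holevo's and Stam's inequalities [1,15], in the spirit of Efroimovich [16]. See [17,18,19] for other entropic and volume bounds. The new content lies in $q>1$, which is the range that controls probabilities. We differentiate in $q$, following Gross [20]. The key step is a maximum principle: at the coherent state that maximizes the $L^q$ norm of the outcome density, the Fisher information of the *escort* density satisfies Holevo's constraint. To reach coherent states, we adopt Zhou's idea [8] of purifying the state and treating the choice of purification as a nuisance parameter.

The paper is organized as follows. Section 2 gives the setting and a one-parameter example. Sections 3–5 develop the tools, and Section 6 proves the main theorem. Section 7 treats tail probabilities, and Section 8 treats global estimation and estimators that are not covariant. Applications and conclusions are in Sections 9 and 10.

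*Remark on the notation.* Logarithms are natural, and inner products are antilinear in the first argument. The normal distribution $N[0,V]$ has density $\varphi_V$. For a distribution with density $p$, we set $H_q=\frac q{1-q}\log\|p\|_q$ for $1<q<\infty$, $H_\infty=-\log\|p\|_\infty$ and $H_1=-\int p\log p$.

## 2. Local asymptotic covariance and the one-parameter case

### 2.1 Models and estimators

Throughout, a *model* is an injective $C^1$ family $\{\rho_t\}_{t\in\Theta}$ of states on $\mathbb C^d$ of constant rank $r$. The set $\Theta\subset\mathbb R^m$ is open, and the derivatives $\partial_1\rho_t,\dots,\partial_m\rho_t$ are linearly independent. We estimate the vector $\bar t$ of the first $k$ coordinates of $t$. The other $m-k\ge0$ coordinates are nuisance parameters.

An estimator is a sequence of POVMs $M_n$ on $n$ copies, with outcomes $\hat t\in\mathbb R^k$. Let $\wp^n_t$ be the distribution of $\sqrt n(\hat t-\bar t)$ in the state $\rho_t^{\otimes n}$.

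**Condition 1 (Local asymptotic covariance).** An estimator is locally asymptotically covariant at $t_0$, with *limiting distribution* $\wp$, if $\wp^n_{t_0+h/\sqrt n}$ converges weakly to $\wp$ for every $h\in\mathbb R^m$.

Reference [5] requires convergence on every Borel set. Our bounds need only weak convergence, and our estimators converge in total variation, so the results hold under either definition.

### 2.2 Failure of the convolution theorem

Consider the qubit states $\cos(t/2)|0\rangle+\sin(t/2)|1\rangle$, whose SLD Fisher information is $1$. The limit model at $t_0=0$ consists of the coherent states $|h/2\rangle$, $h\in\mathbb R$.

Put $Q=a+a^\dagger$ and $P=i(a^\dagger-a)$. Since $P$ commutes with real displacements, the measurement of $Q+\epsilon(P^2-1)$ is covariant. By Proposition 1 below, its vacuum distribution is a limiting distribution. Its first four moments are
$$0,\qquad 1+2\epsilon^2,\qquad -2\epsilon+O(\epsilon^2),\qquad 3+O(\epsilon).$$
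If it had the form $N[0,1]*\mu$, the moments of $\mu$ would satisfy $m_2=2\epsilon^2$, $m_3=-2\epsilon+O(\epsilon^2)$ and $m_4=O(\epsilon)$. For small $\epsilon\neq0$ this contradicts $m_3^2\le m_2m_4$.

Thus a limiting distribution need not be the efficient normal distribution plus independent noise, and our bounds require a different argument.

## 3. Holevo region and coherent states families

### 3.1 Holevo region

The *Holevo region* $\mathcal V_t$ consists of the real symmetric $k\times k$ matrices $V$ for which there are Hermitian operators $X_1,\dots,X_k$ with
$$V\ge Z(X):=(\operatorname{Tr}\rho_tX_iX_j)_{ij},\qquad \operatorname{Tr}X_i\,\partial_j\rho_t=\delta_{ij}\quad(i\le k,\ j\le m).\tag{1}$$
We may assume $\operatorname{Tr}\rho_tX_i=0$, because centering decreases $Z(X)$.

For a weight matrix $W>0$, define
$$\mathcal C_{\rm H}=\min_{V\in\mathcal V_t}\operatorname{tr}WV,\qquad \nu=\min_{V\in\mathcal V_t}\|W^{1/2}VW^{1/2}\|,\qquad \kappa=\frac{\mathcal C_{\rm H}}\nu\in[1,k].\tag{2}$$

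Let $L_j$ be the SLDs and $J$ the SLD Fisher information matrix. The choice $X_i=\sum_j(J^{-1})_{ij}L_j$ gives $\operatorname{Re}Z=(J^{-1})_{k\times k}$, the upper-left block of $J^{-1}$. Since $2\operatorname{Re}Z-Z=Z^T\ge0$, we obtain (compare [21])
$$\nu\le2\,\|W^{1/2}(J^{-1})_{k\times k}W^{1/2}\|.\tag{3}$$

### 3.2 Coherent states families

Let $K$ be a finite-dimensional complex Hilbert space. On its Fock space, let $T_z$ be the displacement operators and
$$|z\rangle=T_z|0\rangle=e^{-|z|^2/2}\bigoplus_{j\ge0}\frac{z^{\otimes j}}{\sqrt{j!}}.$$

**Definition 1.** A *coherent family* $(K,G,\pi)$ consists of a real subspace $G\subset K$ and a real-linear surjection $\pi:G\to\mathbb R^k$. The associated task is to estimate $\pi g$ from $|g\rangle$, $g\in G$. Its region $\mathcal V$ is the set of real symmetric $V$ such that, for some linear map $\Xi:\mathbb C^k\to K$,
$$V\ge\Xi^\dagger\Xi,\qquad 2\operatorname{Re}(\Xi^\dagger g)=\pi g\quad(g\in G).\tag{4}$$

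Gaussian noise of covariance $\Sigma\ge0$ is described by the *extended family*
$$K'=K\oplus\mathbb C^k,\qquad G'=G\oplus\mathbb C^k,\qquad \pi'(g,v)=\pi g+2\Sigma^{1/2}\operatorname{Re}v.\tag{5}$$
Here (4) forces $\Xi'=(\Xi,\Sigma^{1/2})$, so the extended family has region $\mathcal V+\Sigma$.

**Lemma 1.** *The set $\mathcal V$ is nonempty, closed, and bounded below by a positive multiple of $I$. The set $\{V^{-1}:V\in\mathcal V\}$ is convex. For every $\Sigma\ge0$, the function $\det(V+\Sigma)$ has a unique minimizer $V_\Sigma$ on $\mathcal V$.*

*Proof.* The linear constraint in (4) is solvable by the Riesz representation theorem. Closedness follows because a bound on $V$ bounds $\Xi$. For real $a$ we have $|a^T\pi g|^2\le4(a^TVa)|g|^2$, which gives the lower bound since $\pi$ is onto.

In the variables $F=V^{-1}$ and $B=\Xi F$, condition (4) reads
$$F\ge B^\dagger B,\qquad 2\operatorname{Re}(B^\dagger g)=F\pi g.$$
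These constraints are jointly convex.

The sublevel sets of $\det(V+\Sigma)$ in $\mathcal V$ are compact, so a minimizer exists. The matrices $(V+\Sigma)^{-1}$ form a convex set, by the previous paragraph applied to (5). Strict concavity of $\log\det$ gives uniqueness. ∎

### 3.3 Measurements on coherent states families

A POVM $M$ on the Fock space, with outcomes in $\mathbb R^k$, is *covariant* if
$$T_g^\dagger M(\mathsf B+\pi g)T_g=M(\mathsf B)\qquad(g\in G).$$
Let $\mathcal L$ be the set of vacuum distributions $\langle0|M(\cdot)|0\rangle$ of covariant POVMs. The following construction is Holevo's [1].

**Lemma 2.** *If $V\in\mathcal V$, then $N[0,V]\in\mathcal L$.*

*Proof.* The columns $\xi_1,\dots,\xi_k\in K\oplus\mathbb C^k$ of the map $(\Xi,(V-\Xi^\dagger\Xi)^{1/2})$ have the real Gram matrix $V$. Hence the quadratures $a(\xi_i)+a^\dagger(\xi_i)$ commute. Measure them with the $k$ auxiliary modes in the vacuum. The vacuum distribution is $N[0,V]$, and conjugation by $T_g$ shifts the quadratures by $2\operatorname{Re}(\Xi^\dagger g)=\pi g$. ∎

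We also need a form of the Hunt–Stein averaging argument, proved in Appendix A.

**Lemma 3.** *Let $M_1,M_2,\dots$ be arbitrary POVMs on the Fock space with outcomes in $\mathbb R^k$. Draw $g$ uniformly from the ball of radius $j$ in $G$, let $x$ be the outcome of $M_j$ on $|g\rangle$, and let $\bar\wp_j$ be the distribution of $x-\pi g$. Then a subsequence of $\bar\wp_j$ converges vaguely to a measure dominated by an element of $\mathcal L$.*

## 4. Local asymptotic normality for purifications

### 4.1 The coherent family of a model

We regard a purification as a $d\times r$ matrix, with the Hilbert–Schmidt inner product. Fix $t_0$ and $\Psi$ with $\Psi\Psi^\dagger=\rho_{t_0}$. Since the rank is constant,
$$\Psi_t=\rho_t\Psi(\Psi^\dagger\rho_t\Psi)^{-1/2}$$
is a $C^1$ purification of $\rho_t$ near $t_0$, and $\Psi_{t_0}=\Psi$. Let $K=\Psi^\perp$, with projection $\Pi$, and write $\partial_h=\sum_jh_j\partial_j$ for the derivative at $t_0$.

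Let $G$ consist of the vectors
$$g(h,Y)=\Pi(\partial_h\Psi+i\Psi Y),\qquad h\in\mathbb R^m,\quad Y=Y^\dagger\in\mathbb C^{r\times r}.$$
The projection removes an imaginary multiple of $\Psi$, so $g\Psi^\dagger+\Psi g^\dagger=\partial_h\rho$. Therefore $g$ determines $h=h(g)$, and we put $\pi g=\bar h$.

**Lemma 4.** *The region of $(K,G,\pi)$ is $\mathcal V_{t_0}$.*

*Proof.* For Hermitian $X$ we have $2\operatorname{Re}\langle X\Psi,g\rangle=\operatorname{Tr}X\partial_h\rho$. A centered solution of (1) thus gives a solution of (4) with columns $X_i\Psi$, and $\Xi^\dagger\Xi=Z(X)$.

Conversely, let $\xi$ be a column of a solution of (4). Taking $h=0$ gives $\operatorname{Re}\langle\xi,i\Psi Y\rangle=0$ for all Hermitian $Y$, so $\xi^\dagger\Psi$ is Hermitian. With $R=(\Psi^\dagger\Psi)^{-1}\Psi^\dagger$, the operator
$$X=\xi R+R^\dagger\xi^\dagger-R^\dagger\xi^\dagger\Psi R$$
is Hermitian and satisfies $X\Psi=\xi$. ∎

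The symmetric subspace of $n$ purified copies embeds in the Fock space of $K$ by the standard isometry (see, e.g., [22])
$$\iota_n(\Psi+y)^{\otimes n}=\bigoplus_{j\le n}\binom nj^{1/2}y^{\otimes j}\qquad(y\in K).$$
Choose unitaries $S_t$ on $\mathbb C^{d\times r}$, continuous in $t$ near $t_0$, with $S_t\Psi_t=\Psi$ and $S_{t_0}=I$.

**Lemma 5.** *Let $\Phi=S_{t'}(\Psi_{t'+h/\sqrt n}\,e^{iY/\sqrt n})$. As $(n,t')\to(\infty,t_0)$, the trace distance between the pure states $\iota_n\Phi^{\otimes n}$ and $|g(h,Y)\rangle$ tends to zero, uniformly for bounded $(h,Y)$.*

*Proof.* By $C^1$ regularity, $\Phi=\Psi+n^{-1/2}(\partial_h\Psi+i\Psi Y+o(1))$. So $\Phi$ is proportional to $\Psi+z/\sqrt n$, with $z\in K$ and $z=g(h,Y)+o(1)$.

Up to a global phase, the $j$-particle components of $\iota_n\Phi^{\otimes n}$ and of $|z\rangle$ are nonnegative multiples of $z^{\otimes j}$. Their squared norms are the probabilities of the distributions $\mathrm{Binomial}(n,|z|^2/(n+|z|^2))$ and $\mathrm{Poisson}(|z|^2)$. These approach each other in total variation, uniformly for bounded $z$. Finally, $|\langle z|g\rangle|^2=e^{-|z-g|^2}\to1$. ∎

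### 4.2 Limiting distributions

Write $\mathcal L_{t_0}$ for the set $\mathcal L$ of this family. The next lemma is proved in Appendix B.

**Lemma 6.** *Let $\wp\in\mathcal L_{t_0}$ and $\delta>0$. There are a neighbourhood $\mathsf N$ of $t_0$ and an estimator, which leaves $\lceil\sqrt n\rceil$ copies unused, such that*
$$\limsup_{n\to\infty}\ \sup_{t\in\mathsf N}\|\wp_t^n-\wp\|_1\le\delta.$$

The necessity part of the following proposition is a covariant version of the representation theorem of [6].

**Proposition 1.** *The limiting distributions of locally asymptotically covariant estimators at $t_0$ are exactly the elements of $\mathcal L_{t_0}$.*

*Proof.* Take any estimator and rescale its outcome to $x=\sqrt n(\hat t-\bar t_0)$. Let it act on purified copies, compress it to the symmetric subspace, and transport it by $\iota_n$. Complete it arbitrarily on the orthogonal complement of the range of $\iota_n$.

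Let $\wp_{n,g}$ be the resulting distribution of $x-\pi g$ in the state $|g\rangle$. Lemma 5 with $t'=t_0$ gives, for every $j$,
$$\lim_{n\to\infty}\ \sup_{g\in G,\ |g|\le j}\big\|\wp_{n,g}-\wp^n_{t_0+h(g)/\sqrt n}\big\|_1=0.\tag{6}$$
Under Condition 1, the average of $\wp_{n,g}$ over $|g|\le j$ converges weakly to $\wp$ for each $j$. Choose $n_j$ so that these averages, taken at $n=n_j$, converge weakly to $\wp$ as $j\to\infty$. By Lemma 3, $\wp$ is dominated by an element of $\mathcal L_{t_0}$. Both are probability measures, so they coincide.

Conversely, apply Lemma 6 with $\delta=1/j$, and use the $j$-th estimator with $j=j(n)$ increasing sufficiently slowly. Then $\wp^n_{t_0+h/\sqrt n}\to\wp$ in total variation for every $h$. ∎

## 5. The escort Fisher information matrix

Fix a covariant POVM $M$ with vacuum distribution $\wp$, and a matrix $\Sigma>0$. We examine $M$ on all coherent states, including those outside the family. For $w=(z,v)\in K'$, define
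$$p(x|w)=\int\varphi_\Sigma\big(x-y-2\Sigma^{1/2}\operatorname{Re}v\big)\,\langle z|M(dy)|z\rangle.$$
This is a strictly positive probability density in $x$, bounded by $\varphi_\Sigma(0)$. At $w=0$ it is the density of $\wp*N[0,\Sigma]$. Covariance gives
$$p(x+\pi'g\,|\,w+g)=p(x|w)\qquad(g\in G').\tag{7}$$

For $q\ge1$, set
$$\Lambda(q,w)=\log\|p(\cdot|w)\|_q,\qquad f(x)=\frac{p(x|w)^q}{\int p(y|w)^q\,dy}.$$
We call $f$ the *escort density* and write $\mathbb E_f$ for its expectation. Its Fisher information matrix is
$$J[f]=\mathbb E_f[\sigma\sigma^T],\qquad \sigma=\nabla_x\log f.$$
For $\zeta\in K'$, let $\partial_\zeta$ and $\bar\partial_\zeta$ denote the Wirtinger derivatives of a function of $w+\alpha\zeta$ with respect to $\alpha\in\mathbb C$ at $\alpha=0$.

**Lemma 7.** *We have*
$$\partial_\zeta\bar\partial_\zeta\log p(x|w)\ge-|\zeta|^2.\tag{8}$$
*The function $\Lambda$ is continuous on $[1,\infty)\times K'$. For $q>1$, the integral $\int p^q\,dx$ can be differentiated under the integral sign once in $q$ and twice in $w$. Moreover, $f\log f$ is integrable and $J[f]$ is finite and positive definite.*

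*Proof.* Let $M=\mathcal U^\dagger\mathsf E\,\mathcal U$ be a Naimark dilation, and put $a=\Sigma^{-1/2}(x-y)$. The vector
$$\Phi_x(z,v)=\varphi_\Sigma(0)^{1/2}\int e^{-|a|^2/4+a^Tv-v^Tv/2}\,\mathsf E(dy)\ \mathcal U\,e^{|z|^2/2}|z\rangle$$
is an entire function of $w$, because the integrand is bounded in $y$, locally uniformly in $v$. The identity
$$2\operatorname{Re}\big(-\tfrac14|a|^2+a^Tv-\tfrac12v^Tv\big)=|v|^2-\tfrac12|a-2\operatorname{Re}v|^2$$
shows that $\|\Phi_x(w)\|^2=e^{|w|^2}p(x|w)$. Now (8) follows from
$$\partial_\zeta\bar\partial_\zeta\log\|\Phi_x\|^2=\frac{\|\Phi_x\|^2\|\partial_\zeta\Phi_x\|^2-|\langle\Phi_x,\partial_\zeta\Phi_x\rangle|^2}{\|\Phi_x\|^4}\ge0.$$

Let $w$ range over a ball, and let $\bar p(x)$ be the integral of $p(x|\cdot)$ over a larger concentric ball. Then $\bar p\in L^1(\mathbb R^k)$. Cauchy's estimates bound the squared norms of $\Phi_x$ and its first two derivatives by $C\bar p(x)$, with $C$ independent of $x$. Hence
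$$p+|\nabla_wp|+|\nabla_w^2p|\le C\bar p,\qquad |\nabla_wp|^2\le Cp\,\bar p.$$
Since $p$ is bounded, $p^q\le C\bar p$ locally uniformly in $q\ge1$. The same domination holds for $\nabla_wp^q$, $\nabla_w^2p^q$, $p^{q-2}|\nabla_wp|^2$ and $p^q\log p$, locally uniformly in $q>1$. This proves the continuity, differentiability and integrability claims.

By (7), derivatives in $x$ are derivatives in $w$, so $J[f]$ is finite. It is positive definite because a probability density cannot be constant along a direction. ∎

**Lemma 8 (Holevo constraint for the escort density).** *Let $q>1$ and $\eta\ge0$. Suppose that, at a point $w$,*
$$\partial_\zeta\bar\partial_\zeta\Lambda(q,w)\le\eta|\zeta|^2\qquad\text{for all }\zeta\in K'.$$
*Then the escort density at that point satisfies*
$$(1+\eta)\,q\,J[f]^{-1}\in\mathcal V+\Sigma.$$

*Proof.* Put $\ell(\zeta)=\partial_\zeta\log p-\mathbb E_f\,\partial_\zeta\log p$, which is complex-linear in $\zeta$. Differentiating under the integral gives
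$$\partial_\zeta\bar\partial_\zeta\Lambda=q\,\mathbb E_f|\ell(\zeta)|^2+\mathbb E_f\,\partial_\zeta\bar\partial_\zeta\log p.$$
By the hypothesis and (8),
$$q\,\mathbb E_f|\ell(\zeta)|^2\le(1+\eta)|\zeta|^2.\tag{9}$$

Define $\Xi:\mathbb C^k\to K'$ by
$$\Xi^\dagger\zeta=-q\,J[f]^{-1}\,\mathbb E_f[\sigma\,\ell(\zeta)].$$
For $c\in\mathbb C^k$, the Cauchy–Schwarz inequality and (9) give
$$|\langle\Xi c,\zeta\rangle|^2\le(1+\eta)\,q\,(c^\dagger J[f]^{-1}c)\,|\zeta|^2.$$
Thus $\Xi^\dagger\Xi\le(1+\eta)qJ[f]^{-1}$.

For $g\in G'$, differentiating (7) gives $2\operatorname{Re}\partial_g\log p=-\sigma^T\pi'g/q$. Also $\mathbb E_f\sigma=\int\nabla f=0$, since $f$ and $\nabla f$ are integrable. Therefore
$$2\operatorname{Re}(\Xi^\dagger g)=J[f]^{-1}\,\mathbb E_f[\sigma\sigma^T]\,\pi'g=\pi'g.$$
This is condition (4) for the extended family (5). ∎

## 6. Precision bounds for multiparameter estimation

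### 6.1 The Rényi-entropy bound

We use Stam's inequality, also known as the Euclidean logarithmic Sobolev inequality [15]. If $f$ is a probability density on $\mathbb R^k$ with $\nabla\sqrt f\in L^2$ and $f\log f\in L^1$, then $H_1(f)\ge\frac k2\log(2\pi ek/\operatorname{tr}J[f])$. Applying it in linear coordinates in which $J[f]=I$ gives
$$H_1(f)\ge\tfrac12\log\det\big(2\pi e\,J[f]^{-1}\big).\tag{10}$$

**Theorem 1 (Rényi-entropy Holevo bound).** *Let $\wp$ be the limiting distribution of an estimator that is locally asymptotically covariant at $t_0$. Then $\wp$ has a bounded density, and for all $\Sigma\ge0$ and $q\in[1,\infty]$,*
$$H_q(\wp*N[0,\Sigma])\ \ge\ \frac12\min_{V\in\mathcal V_{t_0}}\log\det\big(2\pi(V+\Sigma)\big)+\frac k2\,\frac{\log q}{q-1}.\tag{11}$$
*The last fraction is understood as its limit at $q=1$ and $q=\infty$. For each $\Sigma$, there is a locally asymptotically covariant estimator with limiting distribution $N[0,V_\Sigma]$, and it attains equality for all $q$.*

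*Proof of Theorem 1.* Put $U=V_\Sigma+\Sigma$. The right-hand side of (11) equals $H_q(N[0,U])$.

*Impossibility part.* By Proposition 1, $\wp$ is the vacuum distribution of a covariant POVM. By Lemma 4, the region of the coherent family is $\mathcal V_{t_0}$.

**Step 1: $\Sigma>0$ and $1<q<\infty$.** Let $\Lambda_*(q)=\log\|\varphi_U\|_q$. Direct differentiation gives
$$\partial_q\Lambda(q,w)=-\frac{H_1(f)}{q^2},\qquad \Lambda_*'(q)=-\frac1{2q^2}\log\det\frac{2\pi eU}q.\tag{12}$$
Fix $q_1>1$ and $\eta>0$, and consider
$$\Omega(q,w)=\Lambda(q,w)-\Lambda_*(q)-k\eta(q-1)-\eta|w|^2$$
on $[1,q_1]\times K'$. Since $\Lambda\le(1-1/q)\log\varphi_\Sigma(0)$, the function $\Omega$ attains its maximum at some point $(q,w)$.

Suppose that this maximum is positive. Then $q>1$, because $\Omega(1,w)=-\eta|w|^2$. Maximality in $q$ gives
$$\partial_q\Lambda-\Lambda_*'\ge k\eta,\tag{13}$$
including at the endpoint $q=q_1$. Maximality in $w$ gives $\partial_\zeta\bar\partial_\zeta\Lambda\le\eta|\zeta|^2$ for all $\zeta$. Lemma 8 and the definition of $U$ then yield
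$$\det\big((1+\eta)qJ[f]^{-1}\big)\ge\det U.$$
By (10),
$$H_1(f)\ge\frac12\log\det\frac{2\pi eU}q-\frac k2\log(1+\eta).$$
Substituting in (12), we get $\partial_q\Lambda-\Lambda_*'\le k\eta/2$, which contradicts (13).

Hence $\Omega\le0$. Set $w=0$ and let $\eta\to0$. Since $q_1$ was arbitrary,
$$\|p(\cdot|0)\|_q\le\|\varphi_U\|_q\qquad(1<q<\infty).\tag{14}$$

**Step 2: the remaining cases.** For singular $\Sigma$, apply Step 1 to $\Sigma+\epsilon I$. For all $V\in\mathcal V_{t_0}$ we have $\det(V+\Sigma+\epsilon I)\ge\det U$. So the density of $\wp*N[0,\Sigma+\epsilon I]$ has $L^q$ norm at most $\|\varphi_U\|_q$. Let $\epsilon\to0$. By weak compactness in $L^q$, the measure $\wp*N[0,\Sigma]$ has a density satisfying (14).

Letting $q\to\infty$ in (14) gives the case $q=\infty$, and in particular the boundedness of the density of $\wp$. The case $q=1$ follows from $H_1\ge H_q$ on letting $q\downarrow1$.

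*Achievability part.* By Lemmas 2 and 4, $N[0,V_\Sigma]\in\mathcal L_{t_0}$. Proposition 1 provides the estimator. ∎

### 6.2 The exponential form

For $W>0$ and $\lambda\ge0$, define
$$\Delta(\lambda)=\min_{V\in\mathcal V_{t_0}}\log\det(I+\lambda WV).$$

**Theorem 2 (Exponential Holevo bound).** *For every $\lambda>0$, the maximum over all limiting distributions at $t_0$ satisfies*
$$\max_\wp\int e^{-\lambda x^TWx/2}\,\wp(dx)=e^{-\Delta(\lambda)/2}\le(1+\nu\lambda)^{-\kappa/2}.\tag{15}$$

The last expression is the corresponding Laplace transform of $\nu\chi^2_\kappa$, a gamma variable whose mean is exactly $\mathcal C_{\rm H}$.

*Proof.* Take $\Sigma=(\lambda W)^{-1}$. The integral equals $\det(2\pi\Sigma)^{1/2}$ times the value at $0$ of the continuous density of $\wp*N[0,\Sigma]$. By Theorem 1 with $q=\infty$, it is at most
$$\big(\det\Sigma/\det(V_\Sigma+\Sigma)\big)^{1/2}=e^{-\Delta(\lambda)/2}.$$
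Equality holds for $\wp=N[0,V_\Sigma]$.

For the inequality in (15), choose coordinates in which $W=I$. The region is closed under adding positive matrices, so $\nu I\in\mathcal V_{t_0}$. Let $V\in\mathcal V_{t_0}$ and $b\ge0$. The matrix $(V^{-1}+bI)/(1+\nu b)$ is a convex combination of $V^{-1}$ and $\nu^{-1}I$. By Lemma 1,
$$(1+\nu b)(V^{-1}+bI)^{-1}\in\mathcal V_{t_0}.\tag{16}$$
This matrix has trace at least $\mathcal C_{\rm H}$. Therefore
$$\log\det(I+\lambda V)=\int_0^\lambda\operatorname{tr}(V^{-1}+bI)^{-1}db\ \ge\int_0^\lambda\frac{\mathcal C_{\rm H}\,db}{1+\nu b}=\kappa\log(1+\nu\lambda).\qquad∎$$

The MSE bound is the first-order term of (15). We also recover the equality case of [5], without its assumption of a differentiable density.

**Corollary 1.** *Every limiting distribution satisfies $\int x^TWx\,\wp(dx)\ge\mathcal C_{\rm H}$. Equality holds if and only if $\wp=N[0,V]$, where $V$ minimizes $\operatorname{tr}WV$ over $\mathcal V_{t_0}$.*

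*Proof.* Combine (15) with $y\ge\frac2\lambda(1-e^{-\lambda y/2})$ and let $\lambda\to0$. This gives the bound.

For the equality case, take $W=I$, a minimizer $V$, a number $b>\|V\|$, and $\Sigma=bI-V$. Let $U'\in\mathcal V_{t_0}+\Sigma$. By Lemma 1 for the extended family, the function
$$\epsilon\mapsto\operatorname{tr}\big((1-\epsilon)b^{-1}I+\epsilon U'^{-1}\big)^{-1},\qquad \epsilon\in[0,1],$$
is minimal at $\epsilon=0$. Differentiating gives $\operatorname{tr}U'^{-1}\le k/b$, so $\det U'\ge b^k$. Hence $V=V_\Sigma$.

If $\wp$ has second moment $\mathcal C_{\rm H}$, then $\wp*N[0,\Sigma]$ has second moment $kb$. By (11), its entropy is at least $H_1(N[0,bI])$. It therefore equals $N[0,bI]$, the unique entropy maximizer with that second moment. Dividing characteristic functions gives $\wp=N[0,V]$. The converse is immediate. ∎

## 7. Tail property of the limiting distribution

### 7.1 Ellipsoids of a given shape

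Define the best coverage probability and its exponent by
$$p_*(c)=\sup_\wp\,\wp\{x^TWx\le c\},\qquad E(c)=\tfrac12\sup_{\lambda\ge0}\,[\Delta(\lambda)-\lambda c],$$
where $\wp$ ranges over the limiting distributions at $t_0$. We need an elementary estimate, proved in Appendix C.

**Lemma 9.** *Let $V>0$ and $\lambda>0$. Put $c=\operatorname{tr}V(I+\lambda V)^{-1}$ and $E=\frac12[\log\det(I+\lambda V)-\lambda c]$. Then*
$$N[0,V]\{|x|^2\le c\}\ge e^{-E-11\sqrt E-5}.$$

**Theorem 3 (Strong converse).** *For every model, every $W>0$ and every $c=s\,\mathcal C_{\rm H}$ with $0<s<1$,*
$$\frac\kappa2(s-1-\log s)\ \le\ E(c)\ \le\ -\log p_*(c)\ \le\ E(c)+11\sqrt{E(c)}+5.\tag{17}$$

*Proof.* Take $W=I$. The first inequality follows from (15) with $1+\nu\lambda=1/s$. The second follows from (15) and Markov's inequality.

For the third, note that $\Delta$ is continuous, $\Delta(\lambda)\le k\log(1+\nu\lambda)$, and $E(c)>0$. So the supremum defining $E(c)$ is attained at some $\lambda\in(0,\infty)$. For $\lambda>0$, the minimizer $V$ in $\Delta(\lambda)$ is unique by Lemma 1, and it is locally bounded in $\lambda$. By the envelope theorem, $\Delta$ is differentiable there, with
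$$\Delta'(\lambda)=\operatorname{tr}V(I+\lambda V)^{-1}.$$
At the optimal $\lambda$, this derivative equals $c$. Apply Lemma 9 to $N[0,V]$, which is a limiting distribution by Theorem 1. ∎

It follows that $\mathcal C_{\rm H}$ is a sharp threshold when $\kappa$ is large. Below it, the coverage probability is exponentially small. Above it, take the Holevo-optimal $V$ and $b=\delta/\nu$ in (16). The resulting covariance has trace at most $(1+\delta)\mathcal C_{\rm H}$ and norm at most $(1+\delta)\nu/\delta$. By Chebyshev's inequality, the corresponding normal distribution satisfies
$$\wp\{x^TWx>(1+2\delta)\,\mathcal C_{\rm H}\}\le\frac{2(1+\delta)^2}{\delta^3\kappa}.$$

### 7.2 Sets of a given volume

The orders $1<q<\infty$ give a bound for sets of any shape. Let $V_0$ be the minimizer of $\det V$ on $\mathcal V_{t_0}$.

**Theorem 4.** *Let $0<s<1$ and $E=\frac k2(s-1-\log s)$. Every limiting distribution satisfies $\wp(\mathsf B)\le e^{-E}$ for all Borel sets with*
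$$\operatorname{vol}(\mathsf B)\le\det(2\pi e\,sV_0)^{1/2}.$$
*For one such set, the limiting distribution $N[0,V_0]$ gives probability at least $e^{-E-11\sqrt E-5}$.*

*Proof.* By Hölder's inequality and (11) with $q=1/s$ and $\Sigma=0$,
$$\log\wp(\mathsf B)\le(1-s)\big[\log\operatorname{vol}(\mathsf B)-H_q(\wp)\big]\le\tfrac k2\big[(1-s)(1+\log s)+s\log s\big]=-E.$$
The ellipsoid $\{x^TV_0^{-1}x\le sk\}$ meets the volume constraint, because $\Gamma(k/2+1)\ge(k/2e)^{k/2}$. Lemma 9 with $V=I$ and $1+\lambda=1/s$ bounds its probability from below. ∎

## 8. Extension to global estimation and arbitrary estimators

### 8.1 Global estimation

The estimator in Theorem 1 depends on $t_0$. As in [5], a preliminary estimate removes this dependence.

**Theorem 5.** *Let $\Sigma(t)\ge0$ be continuous on $\Theta$, and let $V(t)$ minimize $\det(V+\Sigma(t))$ over $\mathcal V_t$. There is a single estimator such that, for every compact $\mathsf C\subset\Theta$,*
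$$\lim_{n\to\infty}\ \sup_{t\in\mathsf C}\big\|\wp^n_t-N[0,V(t)]\big\|_1=0.$$
*It is locally asymptotically covariant and attains (11), with $\Sigma=\Sigma(t_0)$, at every $t_0\in\Theta$ and for all $q$.*

*Proof.* **Step 1: $V(t)$ is continuous.** Let $t_j\to t$. The linear constraints in (1) are independent and depend continuously on $t$. Any solution at $t$ is thus a limit of solutions at $t_j$. Adding a vanishing multiple of $I$, we see that every element of $\mathcal V_t$ is a limit of elements of $\mathcal V_{t_j}$.

Conversely, let $V_j\in\mathcal V_{t_j}$ converge. In the corresponding operators $X_i$, the compression to $\ker\rho_{t_j}$ may be set to zero. By constancy of the rank, this affects neither condition in (1). The operators are then bounded, since the nonzero eigenvalues of $\rho_{t_j}$ stay away from zero. Passing to a subsequence shows that $\lim V_j\in\mathcal V_t$.

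The matrices in $\mathcal V_{t_j}$ are bounded below by $(J_{t_j}^{-1})_{k\times k}$, by the SLD bound. Together, these facts show that $V(t_j)$ is bounded and that each of its limit points is a minimizer at $t$. Uniqueness gives $V(t_j)\to V(t)$.

**Step 2: gluing.** Fix $\mathsf C$ and $\delta>0$. By Lemma 6 and Step 1, finitely many open sets cover $\mathsf C$, each with an estimator for which $\|\wp_t^n-N[0,V(t)]\|_1\le\delta$ on that set for all large $n$. Choose $a>0$ such that every ball of radius $a$ centered in $\mathsf C$ lies in one of these sets.

Perform tomography on the $\lceil\sqrt n\rceil$ unused copies, and pick a point of $\mathsf C$ whose state is nearest to the result. By injectivity and compactness, this point is within distance $a$ of $t$ with probability tending to one, uniformly on $\mathsf C$. Run the estimator of a set containing the ball of radius $a$ around it. This gives error at most $\delta+o(1)$ on $\mathsf C$.

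Finally, let $\mathsf C$ exhaust $\Theta$ and let $\delta\to0$, both sufficiently slowly with $n$. ∎

### 8.2 Estimators without the covariance condition

**Theorem 6.** *Let $\phi$ be a nonnegative continuous function vanishing at infinity, or the indicator of a compact set. Every estimator satisfies*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\inf_{|h|\le R}\int\phi\,d\wp^n_{t_0+h/\sqrt n}\ \le\ \sup_{\wp\in\mathcal L_{t_0}}\int\phi\,d\wp.$$
*In particular, the upper bounds of Theorems 2 and 3, and that of Theorem 4 for compact sets, hold for all estimators in the local minimax sense.*

*Proof.* Let $b$ be the left-hand side. Equation (6) did not use covariance. So for each $j$ there is an $n_j$ such that $\int\phi\,d\wp_{n_j,g}\ge b-1/j$ for all $g\in G$ with $|g|\le j$. Apply Lemma 3 to these POVMs. The claim follows because $\int\phi\,d\mu$ is upper semicontinuous in $\mu$ under vague convergence of subprobability measures. ∎

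## 9. Applications

### 9.1 A single parameter

For $k=m=1$, the region is $[J^{-1},\infty)$. Theorem 1 bounds every limiting density by $\sqrt{J/2\pi}$. This is sharp and improves the bound $\sqrt J$ of [5].

For $0<\alpha<2$, the function $|x|^\alpha$ is a positive multiple of $\int_0^\infty(1-e^{-\lambda x^2/2})\lambda^{-1-\alpha/2}d\lambda$. Theorem 2 therefore shows that $N[0,J^{-1}]$ minimizes all these absolute moments, although the convolution theorem fails.

### 9.2 Estimation in Bures distance

Take $k=m$ and $W=J$, the local form of the squared Bures distance. The SLD bound gives $\mathcal C_{\rm H}\ge k$, and (3) gives $\nu\le2$. Hence, for every model,
$$\wp\{x^TJx\le s\,\mathcal C_{\rm H}\}\le(se^{1-s})^{k/4}\qquad(0<s<1).$$
This bound is independent of the dimension and the spectrum of the states.

### 9.3 Joint estimation of two observables

Consider a completely unknown full-rank state and two observables such that $I,O_1,O_2$ are linearly independent. We estimate their expectations and treat all other parameters as nuisance parameters. Let $A$ be the symmetrized covariance matrix of $O_1,O_2$, and let $b=\frac12|\operatorname{Tr}\rho[O_1,O_2]|$.

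Condition (1) forces $X_i=O_i$ up to a constant. Thus
$$\mathcal V=\{A+B: B\ge0,\ \det B\ge b^2\}.$$
Minkowski's determinant inequality gives
$$\min_{V\in\mathcal V}\sqrt{\det(V+\Sigma)}=\sqrt{\det(A+\Sigma)}+b,$$
attained when $B$ is proportional to $A+\Sigma$. We obtain the sharp uncertainty relations
$$H_q(\wp)\ge\log\Big[2\pi\big(\sqrt{\det A}+b\big)\Big]+\frac{\log q}{q-1},$$
$$\int e^{-\lambda x^TWx/2}\,\wp(dx)\le\frac1{\sqrt{\det(I+\lambda WA)}+\lambda b\sqrt{\det W}}.$$
To first order in $\lambda$, the second relation gives the Holevo bound $\operatorname{tr}WA+2b\sqrt{\det W}$. If $b>0$ and $A$ is not proportional to $W^{-1}$, the optimal covariance changes with $\lambda$ and differs from the MSE-optimal one.

## 10. Conclusion

| Topic | This work | Earlier results |
|---|---|---|
| Sharp bound for general models | Rényi entropies of all orders $q\ge1$, with any Gaussian noise | Weighted MSE [5,6] |
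| Tail probability | Strong converse and its exponent, for every model and every $W$ | Exact value for D-invariant models under a commutation condition [5] |
| Global estimator | Attains (11) for $C^1$ models of constant rank and any spectrum | Attains the MSE bound for non-degenerate spectra [5,8] |

Holevo's constraint set determines the optimal Rényi entropies of the estimation error, as well as its optimal second moment. When the effective number of parameters is large, the Holevo bound also limits the error in almost every run.

We have worked in finite dimension and at constant rank, and, unlike [5], we give no rate of convergence in $n$. We do not treat the orders $q<1$, and we determine the exact coverage probability $p_*(c)$ only up to the correction in (17).

## References

1. A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*, North-Holland (1982).
2. M. Hayashi, K. Matsumoto, J. Math. Phys. 49, 102101 (2008).
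3. J. Kahn, M. Guţă, Commun. Math. Phys. 289, 597 (2009).
4. K. Yamagata, A. Fujiwara, R. D. Gill, Ann. Statist. 41, 2197 (2013).
5. Y. Yang, G. Chiribella, M. Hayashi, *Attaining the ultimate precision limit in quantum state estimation*, Commun. Math. Phys. 368, 223 (2019).
6. A. Fujiwara, K. Yamagata, *Efficiency of estimators for locally asymptotically normal quantum statistical models*, Ann. Statist. 51 (2023); arXiv:2209.00832.
7. M. Tsang, *Approaching the ultimate limit of quantum multiparameter estimation by many-body physics*, arXiv:2603.17955.
8. S. Zhou, *Quantum metrology of mixed states via purification*, arXiv:2605.03975.
9. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press (1998), Chapter 8.
10. E. H. Lieb, Commun. Math. Phys. 62, 35 (1978).
11. E. A. Carlen, J. Funct. Anal. 97, 231 (1991).
12. A. S. Holevo, Russian Math. Surveys 77, 766 (2022).
13. Y. Gao, G. Adesso, *Gaussian is all you need: Rényi optimizers and optical channel simulation*, arXiv:2611.33955.
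14. A. S. Holevo, *Accessible information of a general quantum Gaussian ensemble*, arXiv:2102.01981.
15. A. J. Stam, Information and Control 2, 101 (1959); E. H. Lieb, M. Loss, *Analysis*, 2nd ed., Theorem 8.14.
16. S. Yu. Efroimovich, *Information contained in a sequence of observations*, Probl. Inf. Transm. 15 (1979).
17. M. Walter, J. M. Renes, *Lower bounds for quantum parameter estimation*, arXiv:1310.2155.
18. M. J. W. Hall, *Entropic Heisenberg limits and uncertainty relations from the Holevo information bound*, arXiv:1804.01343.
19. *Information bounds on private quantum sensing*, arXiv:2612.24142.
20. L. Gross, Amer. J. Math. 97, 1061 (1975).
21. F. Albarelli, M. Tsang, A. Datta, arXiv:1911.11036.
22. F. Girotti, J. Kiukas, M. Guţă, arXiv:2603.20761.
23. E. Tang, J. Wright, M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.
24. A. Pelecanos, J. Spilecki, E. Tang, J. Wright, *Mixed state tomography reduces to pure state tomography*, arXiv:2511.15806.

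## Appendix A. Proof of Lemma 3

Let $\mathsf D_j$ be the ball of radius $j$ in $G$. For $\phi\in C_0(\mathbb R^k)$, put
$$A_j(\phi)=\frac1{\operatorname{vol}\mathsf D_j}\int_{\mathsf D_j}T_g^\dagger\Big[\int\phi(x-\pi g)\,M_j(dx)\Big]T_g\,dg.$$
These are positive contractive maps, and $\langle0|A_j(\phi)|0\rangle=\int\phi\,d\bar\wp_j$. For fixed $g\in G$,
$$\big\|T_g^\dagger A_j(\phi(\cdot-\pi g))T_g-A_j(\phi)\big\|\le\|\phi\|_\infty\frac{\operatorname{vol}(\mathsf D_j\triangle(\mathsf D_j+g))}{\operatorname{vol}\mathsf D_j}\to0.$$

By separability, there is a subsequence along which $A_j(\phi)$ converges in the weak operator topology for every $\phi$. By the Riesz theorem, the limit is integration against a positive operator-valued measure $A$ with $A(\mathbb R^k)\le I$. The last display shows that $A$ is covariant.

The defect $D=I-A(\mathbb R^k)$ therefore commutes with every $T_g$, $g\in G$. Let $M^0$ be a covariant POVM, which exists by Lemma 2. Then $A+D^{1/2}M^0D^{1/2}$ is a covariant POVM. Its vacuum distribution dominates the vague limit $\langle0|A(\cdot)|0\rangle$. ∎

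## Appendix B. Proof of Lemma 6

We use the random purification theorem [23,24]. For all $n,d,r$ there is a quantum channel that maps $\rho^{\otimes n}$, for every state $\rho$ on $\mathbb C^d$ of rank at most $r$, to
$$\int_{\mathrm U(r)}\big(|\Phi u\rangle\langle\Phi u|\big)^{\otimes n}du.$$
Here $\Phi$ is any $d\times r$ purification of $\rho$, and $du$ is the Haar measure.

Let $M$ be a covariant POVM with vacuum distribution $\wp$. By covariance and continuity of $g\mapsto|g\rangle$, translations act continuously on $\wp$ in total variation. Hence $\wp$ is absolutely continuous, and dilations also act continuously on it. Choose $\epsilon>0$ such that dilation by $(1-\epsilon)^{-1/2}$ changes $\wp$ by less than $\delta/3$ in norm.

**Step 1: purification.** Set aside $\lceil\sqrt n\rceil$ copies and apply the channel to the rest. It suffices to treat copies of $\Psi_tu$, uniformly in $u\in\mathrm U(r)$.

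**Step 2: localization.** Fix a small closed ball $\mathsf N_0$ around $t_0$ on which $\Psi_t$ and $S_t$ are defined and $|t-t'|\le C\|\rho_t-\rho_{t'}\|$. Measure a finite informationally complete POVM on each of $\lceil\epsilon n\rceil$ purified copies. Choose $(t',u')\in\mathsf N_0\times\mathrm U(r)$ such that the projector onto $\Psi_{t'}u'$ is nearest to the linear-inversion estimate.

By Chebyshev's inequality, there is a constant $R$, independent of $n$, $t\in\mathsf N_0$ and $u$, with the following property. With probability at least $1-\delta/6$,
$$\|\Psi_tu-\Psi_{t'}u'\|\le R/\sqrt n$$
after multiplying $u$ by a suitable phase. On this event $|t-t'|=O(n^{-1/2})$. Since $\Psi_{t'}$ has a uniformly bounded left inverse, also $\|uu'^{-1}-I\|=O(n^{-1/2})$.

Let $n'=n-\lceil\sqrt n\rceil-\lceil\epsilon n\rceil$. We can then write
$$t=t'+h/\sqrt{n'},\qquad uu'^{-1}=e^{iY/\sqrt{n'}},$$
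with $(h,Y)$ bounded independently of $n$, $t$ and $u$.

**Step 3: measurement.** Apply the unitary $\Phi\mapsto S_{t'}(\Phi u'^{-1})$ to each of the remaining $n'$ purified copies. Apply $\iota_{n'}$, measure $M$ to obtain $x$, and output
$$\hat t=\bar t'+x/\sqrt{n'}.$$
On the event of Step 2 we have $\sqrt{n'}(\hat t-\bar t)=x-\pi g(h,Y)$. In the state $|g(h,Y)\rangle$ this variable has distribution exactly $\wp$. By Lemma 5, its actual conditional distribution is within $\delta/3$ of $\wp$, provided that $n$ is large and $t$ lies in a small enough neighbourhood $\mathsf N\subset\mathsf N_0$ of $t_0$.

Failure of Step 2 contributes at most $\delta/3$. Replacing $\sqrt{n'}$ by $\sqrt n$ contributes at most $\delta/3$ for large $n$, by the choice of $\epsilon$. ∎

## Appendix C. Proof of Lemma 9

Let $\mu_i$ be the eigenvalues of $V$, and put $a_i=\lambda\mu_i/(1+\lambda\mu_i)$. Then
$$\sum_ia_i=\lambda c,\qquad E=\tfrac12\sum_i\big[-\log(1-a_i)-a_i\big]\ge\tfrac14\sum_ia_i^2.$$
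Tilting $N[0,V]$ by $e^{-\lambda|x|^2/2}$ gives
$$N[0,V]\{|x|^2\le c\}=e^{-E}\,\mathbb E[e^{S};\,S\le0],\qquad S=\tfrac12\sum_ia_i(\gamma_i^2-1),$$
where the $\gamma_i$ are independent standard normal variables.

We have $\mathbb ES=0$ and $\tau^2:=\mathbb ES^2=\frac12\sum_ia_i^2\le2E$. Moreover,
$$\mathbb ES^4=3\tau^4+3\sum_ia_i^4\le15\tau^4.$$
Hölder's inequality gives $\mathbb E|S|\ge\tau/\sqrt{15}$. Let $\beta=\Pr(S\le0)$, and let $S^-$ be the negative part of $S$. Then
$$\tau/\sqrt{60}\le\tfrac12\mathbb E|S|=\mathbb ES^-\le\tau\sqrt\beta,$$
so $\beta\ge1/60$. By Jensen's inequality,
$$\mathbb E[e^S;\,S\le0]\ge\beta\,e^{-\mathbb ES^-/\beta}\ge\beta\,e^{-\tau/\sqrt\beta}\ge\tfrac1{60}\,e^{-\sqrt{120E}}\ge e^{-11\sqrt E-5}.\qquad∎$$
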